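# Physics-informed learning from exact data: the role of ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a function in $H^s$ from its exact values at $n$ i.i.d. points in dimension $d\ge2$, when it solves a known linear PDE with constant real coefficients. The sampling density is bounded above and below, and $s>d/2$ is an integer no smaller than the order of the PDE. On a ball or a cube, the spectrum of the physics-informed kernel suggests a squared error of order $n^{-2s/(d-1)}$ for every such PDE. We prove that, on a ball, this rate is attainable if and only if the PDE is elliptic. For the wave equation with $d\ge3$, on a $C^2$ domain or a cube, no estimator improves on the physics-free rate $n^{-2s/d}$ by more than logarithmic factors. The same is true of Laplace's equation on a square. For elliptic equations of any order on $C^2$ domains, with modeling error $\delta$ below a fixed negative power of $n$, the minimax rate is exactly $n^{-2s/(d-1)}+(n\log(1/\delta))^{-2s/d}$, and the physics-informed kernel estimator attains it.

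## 1 Introduction

**Physics-informed kernel regression.** Suppose that $Y_i=f^\star(X_i)+\varepsilon_i$ for $1\le i\le n$, where $f^\star\in H^s(\Omega)$ nearly solves a linear equation $\mathscr Df=0$. Doumèche, Bach, Biau and Boyer (2024) showed that

$$\hat f_n=\operatorname*{argmin}_{f\in H^s(\Omega)}\ \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda\|f\|_{H^s}^2+\mu\|\mathscr Df\|_{L^2}^2\tag{1}$$

is a kernel estimator. Their Theorem 4.3 bounds its risk, up to logarithms, by

$$\lambda\|f^\star\|_{H^s}^2+\mu\|\mathscr Df^\star\|_{L^2}^2+\frac{M^2}{n^2\lambda}+\frac{\sigma^2\mathscr N(\lambda,\mu)}{n}.\tag{2}$$

Here $\sigma$ and $M$ measure the noise, and $\mathscr N$ is the effective dimension of the kernel. The hypotheses include $\lambda\ge1/n$.

**Exact data.** As the noise and the modeling error vanish, only the first term of (2) survives. How far the bound can be improved then depends on how far $\lambda$ can be lowered. Without physics, the limit is $\lambda\approx n^{-2s/d}$, which is where the effective dimension reaches $n$. With a PDE, that happens only at $\lambda\approx n^{-2s/(d-1)}$. We ask whether randomly located data can deliver this smaller error.

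**Contributions.** We consider operators of order $m$ with constant real coefficients, under the assumptions of Section 3. We obtain the following minimax risks from exact data.

| Prior | Domain | Minimax risk |
|---|---|---|
| Elliptic, exact | $C^2$ | $\asymp n^{-2s/(d-1)}$ |
| Elliptic, error $\delta\le n^{-K}$ ($K$ a constant) | $C^2$ | $\asymp n^{-2s/(d-1)}+(n\log(1/\delta))^{-2s/d}$ |
| Any non-elliptic, exact | ball | $\gtrsim n^{-2s/(d-1+1/(20md))}$ |
| Wave, $d\ge3$, exact | $C^2$ or cube | $n^{-2s/d}$, up to logarithms |
| Laplace, $d=2$, exact | square | $n^{-2s/d}$, up to logarithms |

Thus no estimator satisfies (2) for general operators once $\lambda$ is polynomially smaller than $n^{-2s/d}$. Moreover, the order of decay of the eigenvalues does not determine the rate. On a ball with $d\ge3$, this order is the same for the Laplace and wave kernels, yet the first prior saves a full dimension and the second saves none.

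## 2 Related works

**Rates with noise.** Doumèche et al. (2025) evaluate the effective dimension numerically. The closest theoretical work is Doumèche (2026). For classes of elliptic and hyperbolic operators, it shows that exact physics gives the rate $(\sigma^2/n)^{2s/(2s+d-1)}$, up to a logarithm in the hyperbolic case. Its upper bounds assume that this quantity is at least $1/n$. Both types of equation save one dimension in that regime. We show that they behave differently with exact data.

**Chosen points.** Noiseless recovery of PDE solutions from chosen points is studied by Binev et al. (2023) and Leroux et al. (2026). In any separable reproducing kernel Hilbert space (RKHS) of finite trace, well-chosen points match the polynomial decay of the eigenvalues (Dolbeault, Krieg and Ullrich, 2023).

**Random points.** For Sobolev balls, uniform random points are essentially as good as chosen ones (Krieg, Novak and Sonnleitner, 2022). For the Helmholtz equation, Chardon, Cohen and Daudet (2014) found that uniform sampling meets the usual stability criterion for least squares with $k$ modes only when $n\gtrsim k^2$ on the disc, and $n\gtrsim k^{3/2}$ on the ball. The cause is that modes concentrate at the boundary, and such modes also drive our lower bounds. We show that this obstacle can be overcome for elliptic equations, whereas for waves it binds every estimator.

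**Unique continuation.** Theorem 4.2 is a logarithmic stability estimate in the tradition of John (1960). For the Laplacian, estimates up to the boundary were derived from Carleman inequalities by Phung (2003) and Bourgeois (2010). To allow any order and multiple complex characteristics, we instead adapt the iteration with Ehrenpreis cutoffs used for analytic regularity (Hörmander, 1983, Section 8.6).

## 3 The physics-informed kernel and its boundary layers

Throughout, $d\ge2$ and $\Omega\subset B(0,L)$ is a bounded Lipschitz domain. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_t=\{x\in\Omega:\varrho(x)>t\}$.

The operator $\mathscr D=P(-i\partial)$ has constant real coefficients and order $m\ge1$, and $P_m$ is the principal part of $P$. Let $r(\xi)$ be the distance from $\xi\in\mathbb R^d$ to the complex zeros of $P$. The operator is *elliptic* if $P_m$ has no nonzero real zero. It is *hypoelliptic* if $r(\xi)\to\infty$ as $|\xi|\to\infty$, which is equivalent to all its solutions being smooth (Hörmander, 1983, Section 11.1).

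The integer $s$ satisfies $s>d/2$ and $s\ge m$. The $X_i$ are i.i.d. with density in $[1/\kappa,\kappa]$ on $\Omega$, and $Y_i=f^\star(X_i)$. For $0\le\delta\le1$, let

$$\mathscr F_\delta=\{f:\|f\|_{H^s}\le1,\ \|\mathscr Df\|\le\delta\},\qquad \mathscr R_n(\delta)=\inf_{\hat f}\sup_{f^\star\in\mathscr F_\delta}\mathbb E\|\hat f-f^\star\|^2 .$$

Estimators may be randomized. Constants depend only on $\Omega,\mathscr D,s,\kappa$, and all rates are asserted for $n$ larger than such a constant.

When $\mu=\infty$, (1) is ridge regression in the RKHS $\{f\in H^s:\mathscr Df=0\}$. Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of its integral operator on $L^2(\Omega)$. They are the squared Kolmogorov widths of $\mathscr F_0$. The next statement serves as a benchmark; compare Doumèche (2026, Theorem 4.5).

**Proposition 3.1 (Spectral benchmark).** *If $\Omega$ is a ball or a cube, then $a_j\le Cj^{-2s/(d-1)}$ for every $\mathscr D$. Moreover, there are $n$ points from whose values every $f\in\mathscr F_0$ can be recovered with squared error at most $Cn^{-2s/(d-1)}$.*

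The following condition produces many solutions concentrated near $\partial\Omega$.

**Definition 3.2 (Boundary layer).** The pair $(\mathscr D,\Omega)$ *has a boundary layer* if some relatively open $C^1$ piece $\Gamma\subset\partial\Omega$, with inward unit normal $\nu$, satisfies:

1. $(x-y)\cdot\nu(y)\ge0$ for all $x\in\Omega$ and $y\in\Gamma$;
2. for some $y_0\in\Gamma$ and $w_0\in\mathbb R^d$, the polynomial $\tau\mapsto P_m(w_0+\tau\nu(y_0))$ is nonzero and has a nonreal root.

**Proposition 3.3 (Existence of boundary layers).** *If $\partial\Omega$ is $C^2$ and $P_m$ is not a constant times a product of real linear forms, then $(\mathscr D,\Omega)$ has a boundary layer. This covers all elliptic operators.*

## 4 Convergence rates

### 4.1 Elliptic priors save one dimension

**Theorem 4.1 (Elliptic rate).** *Assume that $\mathscr D$ is elliptic and $\partial\Omega$ is $C^2$. There is $K\ge1$ such that, uniformly in $0\le\delta\le n^{-K}$,*

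$$\mathscr R_n(\delta)\asymp n^{-2s/(d-1)}+\big(n\log(1/\delta)\big)^{-2s/d},$$

*where the last term is zero if $\delta=0$. The estimator (1) with $\mu=1$ and $\lambda=\max(\delta,e^{-n})^2$ attains this rate.*

The gain is fragile. A polynomially small modeling error leaves only a logarithmic speed-up, and the full rate requires $\log(1/\delta)\gtrsim n^{1/(d-1)}$.

For $\delta=0$, the estimator resolves a boundary layer of width $n^{-1/(d-1)}$. This layer carries of order $n$ degrees of freedom but contains only $o(n)$ data points. The missing information comes from the interior, through the following estimate.

**Theorem 4.2 (Stability up to the boundary).** *Assume that $\mathscr D$ is elliptic and $\partial\Omega$ is $C^2$. There are $t_0,\tau_0,C>0$ such that, if $f\in H^s(\Omega)$, $\mathscr Df=0$, $0<t\le t_0$ and $\tau\ge\tau_0$, then*

$$\|f\|_{L^2(\Omega_t)}\le e^{-\tau}\|f\|\quad\Longrightarrow\quad\|f\|\le C(t/\tau)^s\|f\|_{H^s}.$$

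The harmonic functions $\operatorname{Re}z^k$ on the disc show that the factor $(t/\tau)^s$ is sharp.

### 4.2 Priors that save no dimension

**Theorem 4.3 (No polynomial speed-up).** *Assume that $(\mathscr D,\Omega)$ has a boundary layer and that $\mathscr D$ is not hypoelliptic. Then*

$$c\,(n\log n)^{-2s/d}\le\mathscr R_n(0)\le C\,(n/\log n)^{-2s/d}.$$

*The upper bound is attained by Sobolev interpolation, which ignores the PDE.*

**Proof sketch.** There are about $R^{d-1}$ independent solutions of frequency $R$ that decay like $e^{-cR\varrho(x)}$. Only about $n\log n/R$ sample points lie within $C\log n/R$ of the boundary. When $R^d\gg n\log n$, many combinations vanish at all these points and are polynomially small at the others. High-frequency solutions that cross the domain can cancel the remaining values *exactly*, at negligible cost in $H^s$. Appendix D gives the proof.

### 4.3 Characterizing the priors that attain the benchmark

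**Theorem 4.4 (Ellipticity is necessary).** *Assume that $\mathscr D$ is not elliptic, and that either $\Omega$ is a ball or $(\mathscr D,\Omega)$ has a boundary layer. Then*

$$\mathscr R_n(0)\ge c\,n^{-2s/(d-1+\epsilon_0)},\qquad\epsilon_0=\frac1{20md}.$$

*Consequently, on a ball, $\mathscr R_n(0)\le n^{-2s/(d-1)+o(1)}$ if and only if $\mathscr D$ is elliptic.*

## 5 Application: waves and corners

**The wave equation.** Let $\mathscr D=\partial_1^2-\sum_{j=2}^d\partial_j^2$ with $d\ge3$. Its symbol vanishes on a real cone, so it is not hypoelliptic. It has a boundary layer on every $C^2$ domain by Proposition 3.3. It also has one on a cube with sides parallel to the axes: take $\nu=e_2$ and $w_0=e_3$. Theorem 4.3 therefore applies. On a ball, Proposition 3.1 and Lemma D.4 give $a_j\asymp j^{-2s/(d-1)}$ for both this operator and the Laplacian.

Since independent noise can be simulated, the lower bound also holds for noisy data. On these domains, the wave rate $(\sigma^2/n)^{2s/(2s+d-1)}$ of Doumèche (2026) thus cannot extend to $\sigma^2=n^{-a}$ with $a>(2s-1)/d$.

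**Laplace's equation on a square.** The smoothness of the boundary in Theorem 4.1 cannot be weakened to the Lipschitz condition under which (2) holds.

**Theorem 5.1 (Effect of a corner).** *If $d=2$, $\mathscr D=\Delta$ and $\Omega$ is a square, then*

$$c\,(n\log^3n)^{-s}\le\mathscr R_n(0)\le C\,(n/\log n)^{-s}.$$

On a disc, the same prior gives $n^{-2s}$.

## 6 Conclusion

With exact data at random points, the value of a PDE prior depends on the type of the equation and on the shape of the domain, in ways that the order of the effective dimension does not reflect. Our bounds do not determine the exact exponent for the remaining non-elliptic operators, such as the heat operator, or the logarithmic factors in Theorems 4.3 and 5.1.

## Appendix A. Some classical tools

**(A1) Layers and interpolation.** One has $|\Omega\setminus\Omega_t|\le Ct$ and $\int_{\Omega\setminus\Omega_t}|f|^2\le Ct\|f\|\,\|f\|_{H^1}$. Also,

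$$\|f\|_{H^1}\le C\|f\|^{1-1/s}\|f\|_{H^s}^{1/s},\qquad\|f\|_\infty\le C\|f\|^{1-d/(2s)}\|f\|_{H^s}^{d/(2s)}.$$

**(A2) Elliptic estimates.** Let $\mathscr D$ be elliptic. If $\mathscr Df=0$ on $B(x,t)$ with $t\le1$, iterating the interior estimate on nested balls gives

$$\sup_{B(x,t/2)}|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!\,t^{-|\alpha|-d/2}\|f\|_{L^2(B(x,t))}.$$

Moreover, for $g\in H^s(\Omega)$ there is $z$ with $\mathscr Dz=\mathscr Dg$, $\|z\|\le C\|\mathscr Dg\|$ and $\|z\|_{H^s}\le C\|g\|_{H^s}$. To obtain it, convolve a fundamental solution with a compactly supported Stein extension of $\mathscr Dg$.

**(A3) Remez inequality** (Brudnyi and Ganzburg, 1973). If $p$ is a real polynomial of degree at most $N$ and $E$ is a measurable subset of a ball $B$, then $\sup_B|p|\le(4d|B|/|E|)^N\sup_E|p|$.

**(A4) Random nets** (Blumer et al., 1989). Let $p$ range over a $v$-dimensional space of real polynomials and $a$ over $\mathbb R$. The sets $\{p>a\}$ have VC dimension at most $v+1$. Hence $k\ge C_\epsilon(v+1)$ i.i.d. points meet all such sets of probability at least $\epsilon$, except with probability $2e^{-c_\epsilon k}$.

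**(A5) Cutoffs** (Hörmander, 1983, Sections 1.3–1.4). For $A>0$ and an integer $k\ge1$, there is $\chi\in C_c^\infty(B(0,2A))$, equal to $1$ on $B(0,A)$, with $|\partial^\alpha\chi|\le(Ck/A)^{|\alpha|}$ for $|\alpha|\le k$. For $0<\beta<1$, there is a Gevrey cutoff $\hat\varphi\in C_c^\infty(B(0,2))$, equal to $1$ on $B(0,1)$, with $|\varphi(z)|+|\nabla\varphi(z)|\le Ce^{-4|z|^\beta}$.

**(A6) Sobolev interpolation** (Arcangéli et al., 2007). If $g$ vanishes on a set of small fill distance $h$ in $\Omega$, then $\|g\|\le Ch^s\|g\|_{H^s}$. For our design, a union bound gives $h\le C(\log n/n)^{1/d}$ except with probability $n^{-2s}$. Applied to the error of the interpolant of least $H^s$ norm, this proves the upper bounds in Theorems 4.3 and 5.1.

## Appendix B. The spectrum and the boundary

### B.1 Proof of Proposition 3.1

Let $\mathscr P_k$ be the polynomials of degree at most $k$, and let $q_0$ be a nonzero polynomial vanishing on $\partial\Omega$. Set

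$$W=\mathscr D^*\big(q_0^m\,\mathscr P_{k-m\deg q_0}\big)\subset\mathscr P_k.$$

Each function $\mathbf 1_\Omega q_0^mq$ belongs to $H^m_0(\Omega)$, so $W$ is orthogonal in $L^2(\Omega)$ to all solutions. By the Fourier transform, $\mathscr D^*$ is injective on compactly supported functions. Hence $W$ has codimension $O(k^{d-1})$ in $\mathscr P_k$.

The orthogonal projection of $f\in\mathscr F_0$ on $\mathscr P_k$ lies in $\mathscr P_k\cap W^\perp$, and by Jackson's theorem it is within $Ck^{-s}$ of $f$. This bounds $a_j$.

Dolbeault, Krieg and Ullrich (2023) show that, on the unit ball of a separable RKHS of finite trace, some $Cj$ point values give squared error at most $j^{-1}\sum_{i>j}a_i$. The second claim follows. ∎

### B.2 Proof of Proposition 3.3

**Step 1: A nonreal root.** Suppose that $P_m(w+\tau\nu)$ has only real roots whenever $w,\nu$ are real and $P_m(\nu)\ne0$. By Gårding (1959), every component of $\{P_m\ne0\}\subset\mathbb R^d$ is then convex. There are finitely many components, at least two, and their closures cover $\mathbb R^d$.

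Separate one component from each of the others by a hyperplane. Its closure is the intersection of the resulting half-spaces, so it has a facet, on which $P_m$ vanishes. Thus $P_m$ has a real linear factor. The quotient has the same real-root property, by continuity of roots. By induction, $P_m$ is a constant times a product of real linear forms, contrary to the hypothesis.

Hence a nonreal root exists for some $w_0$ and some unit vector $\nu_0$ with $P_m(\nu_0)\ne0$. It persists for $\nu$ near $\nu_0$.

**Step 2: A supporting patch.** Let $y_0\in\bar\Omega$ be farthest from $T\nu_0$, with $T$ large. Then $\nu(y_0)$ is close to $\nu_0$, and $(x-y_0)\cdot\nu(y_0)\ge c|x-y_0|^2$ on $\Omega$. In particular, the $C^2$ boundary is a convex graph near $y_0$. For $y$ near $y_0$, condition 1 holds for $x$ near $y_0$ by convexity, and for the other $x$ by continuity. ∎

## Appendix C. Upper bounds for elliptic operators

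### C.1 Proof of Theorem 4.2

We show that halving the depth $t$ does little more than halve the exponent $\tau$, and then iterate. Set

$$\epsilon=t^{1/(2m+2)}+\tau^{-1/2},\qquad A=A_0\epsilon^{-m}.$$

The constant $A_0\ge2$ is fixed in Step 3. We then choose $t_0$ and $\tau_0$ so that $\epsilon$ is small, and in particular $\epsilon\le1/24$.

**Step 1: Flat boxes.** Given $y\in\partial\Omega$, use orthogonal coordinates $(x',x_d)$ centered at $y$, with unit of length $t$ and with $x_d$ along the inward normal. Define

$$\mathscr B=\{|x'|<2A,\ \epsilon<x_d<2\},\qquad\mathscr B^+=\mathscr B\cap\{x_d>1+\epsilon\},$$

$$\mathscr B^0=\{|x'|\le A,\ \tfrac12-\epsilon\le x_d\le1+\epsilon\}.$$

For $|x|\le3A$, the signed distance to $\partial\Omega$, divided by $t$, differs from $x_d$ by at most $CA^2t\le CA_0^2\epsilon^2\le\epsilon$. Hence $\mathscr B\subset\Omega$ and $\mathscr B^+\subset\Omega_t$. As $y$ ranges over a maximal $At/2$-separated subset of $\partial\Omega$, the sets $\mathscr B^0$ cover $\Omega_{t/2}\setminus\Omega_t$, and the sets $\mathscr B$ have bounded overlap.

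In these coordinates $f$ solves $Q(-i\partial)f=0$, where $Q$ has bounded coefficients and is elliptic, uniformly in $y$ and $t$.

**Step 2: A norm that avoids the zeros of $Q$.** For each real $\xi'$, the polynomial $Q(\xi',\cdot)$ has $m$ roots. Among the $m+1$ numbers $\tau(1-j\epsilon/m)$, $0\le j\le m$, let $h(\xi')$ be the first at distance at least $\epsilon\tau/(2m)$ from all their imaginary parts. Put $\zeta(\xi)=(\xi',\xi_d+ih(\xi'))$.

Factoring in the last variable when $|\xi|\le C\tau$, and using ellipticity otherwise, we get $|Q(\zeta)|\ge c\epsilon^m(\tau+|\xi|)^m$. Therefore

$$|Q^{(\alpha)}(\zeta)/Q(\zeta)|\le C\epsilon^{-m}\tau^{-|\alpha|}.$$

For $u$ supported in $\mathscr B$, let $[u]^2=(2\pi)^{-d}\int|\hat u(\zeta(\xi))|^2d\xi$. By Plancherel's theorem,

$$e^{-2\epsilon\tau}\|e^{\tau x_d}u\|_{L^2}\le[u]\le\|e^{\tau x_d}u\|_{L^2}.\tag{3}$$

For $\phi\in C_c^\infty(\mathscr B)$, the transposed Leibniz formula reads

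$$0=\phi\,Q(-i\partial)f=\sum_\alpha\frac1{\alpha!}Q^{(\alpha)}(-i\partial)\big(f\,(i\partial)^\alpha\phi\big).$$

Taking Fourier transforms and dividing by $Q(\zeta)$ gives

$$[\phi f]\le C\epsilon^{-m}\sum_{1\le|\alpha|\le m}\tau^{-|\alpha|}\,[f\,\partial^\alpha\phi].\tag{4}$$

**Step 3: Removing the sides of the box.** Let $\theta(x_d)$ be supported in $(\epsilon,1+2\epsilon)$, equal to $1$ on $[2\epsilon,1+\epsilon]$, with $0\le\theta\le1$ and $|\theta^{(j)}|\le C\epsilon^{-j}$ for $j\le m$. Put $J=\lceil2\tau\rceil$ and $\Lambda=C_1\epsilon^{-m}/\tau$, with $C_1$ large compared with the constant in (4).

For $A_0$ large, (A5) provides a cutoff $\chi(x')$ with $|\partial^\alpha\chi|\le(e\Lambda)^{-|\alpha|}$ for $|\alpha|\le J+m$. Define

$$G_k=\Lambda^k\max_{|\alpha|=k}[f\,\theta\,\partial^\alpha\chi],\qquad E=\|f\|_{L^2(\mathscr B)}+e^\tau\|f\|_{L^2(\mathscr B^+)}.$$

Apply (4) to $\phi=\theta\,\partial^\alpha\chi$. On the part of $\mathscr B$ where $x_d\in\operatorname{supp}\theta'$, the function $e^{\tau x_d}f$ has norm at most $e^{2\epsilon\tau}E$. Separating the terms in which $\theta$ is differentiated, we obtain

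$$G_k\le\tfrac12\max_{1\le j\le m}G_{k+j}+C\epsilon^{-2m}e^{2\epsilon\tau}E\qquad(k\le J).$$

For $J<k\le J+m$, (3) gives $G_k\le e^{-J+2\tau}E\le E$. Taking the maximum over $k\le J+m$ yields $G_0\le C\epsilon^{-2m}e^{2\epsilon\tau}E$. By (3) again,

$$\|f\|_{L^2(\mathscr B^0)}\le C\epsilon^{-2m}e^{-\tau/2+5\epsilon\tau}E.$$

**Step 4: Iteration.** Sum the squares over $y$, use the hypothesis, and note that $C\epsilon^{-2m}\le C\tau^m\le e^{\epsilon\tau}$. This gives

$$\|f\|_{L^2(\Omega_{t/2})}\le e^{-(1-12\epsilon)\tau/2}\|f\|.$$

We may thus replace $(t,\tau)$ by $(t/2,(1-12\epsilon)\tau/2)$. Repeat until the exponent first falls below $\tau_0$, after $j$ steps say. Each step divides the exponent by a factor between $2$ and $4$. Both terms defining $\epsilon$ therefore vary geometrically, and the successive values of $\epsilon$ have a bounded sum.

The final exponent is consequently at least $c2^{-j}\tau$, so the final depth $t_*=2^{-j}t$ is at most $Ct/\tau$. The final exponent is also at least $\tau_0/4\ge1$. By (A1),

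$$\tfrac12\|f\|^2\le\int_{\Omega\setminus\Omega_{t_*}}|f|^2\le Ct_*\|f\|^{2-1/s}\|f\|_{H^s}^{1/s},$$

which proves the theorem. ∎

### C.2 Proof of the upper bound in Theorem 4.1

**Step 1: Reduction to an exact solution.** The criterion (1) is at most $2\lambda$ at $f^\star$. Hence $g=\hat f_n-f^\star$ satisfies

$$\|g\|_{H^s}\le3,\qquad\|\mathscr Dg\|\le3\sqrt\lambda,\qquad|g(X_i)|\le\sqrt{2n\lambda}.$$

Take a real $z$ as in (A2), and put $f=g-z$. Let $a=\min(\frac14,\frac12-\frac d{4s})>0$. Since $\lambda\le n^{-2K}$, (A1) gives

$$\mathscr Df=0,\qquad\|f\|_{H^s}\le C,\qquad\|z\|+\max_i|f(X_i)|\le C\lambda^a.$$

**Step 2: Smallness on interior balls.** Set

$$N=\big\lfloor c_1\min\{\log(1/\lambda),\,n^{1/(d-1)}\}\big\rfloor,\qquad t=C_2(N^{d-1}/n)^{1/d}.$$

We choose, in this order, a small constant $r_0$, a large $C_2$, a small $c_1$ (in particular so that $t\le t_0$), and a large $K$.

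Cover $\Omega_t$ by $O(n)$ balls $B=B(x,r_0t)$, centered in $\Omega_t$, such that the balls $B(x,t)$ have bounded overlap. Let $p$ be the Taylor polynomial of $f$ of degree $N$ at $x$. By (A2), for $r_0$ small,

$$\sup_B|f-p|\le C(16de^2)^{-N}t^{-d/2}\|f\|_{L^2(B(x,t))}.$$

The equation determines all derivatives of $f$ at $x$ of order at most $N$ from those with $\alpha_1<m$. So $p$ lies in a space of dimension $O(N^{d-1})$ that does not depend on $f$.

If $p\ne0$, then by (A3) one of the two sets $\{\pm p>(16d)^{-N}\sup_B|p|\}$ fills at least a quarter of $B$. Its conditional probability given $B$ is at least $1/(4\kappa^2)$. The expected number of sample points in $B$ is at least $cC_2^dN^{d-1}$. Apply Chernoff's bound to this number, and then (A4) to the conditional law on $B$. For $C_2$ large, all these sets contain a sample point, except with probability $3e^{-N}$.

For $K$ large, the union bound over the balls costs at most $n^{-2s}$. On the remaining event,

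$$\sup_B|f|\le Ce^{-2N}t^{-d/2}\|f\|_{L^2(B(x,t))}+C(16d)^N\lambda^a$$

for every $B$.

**Step 3: Conclusion.** For $c_1$ small, $(16d)^N\lambda^{a/2}\le e^{-2N}$. Summing over the balls gives

$$\|f\|_{L^2(\Omega_t)}\le Ce^{-2N}\big(\|f\|+\lambda^{a/2}\big).$$

Either $\|f\|\le\lambda^{a/2}\le n^{-s}$, or Theorem 4.2 applies with $\tau=N$. In both cases $\|g\|^2\le C(t/N)^{2s}\le C(nN)^{-2s/d}$, which is the announced rate. The exceptional event contributes at most $9n^{-2s}$ to the risk. ∎

## Appendix D. Lower bounds

Functions in this appendix are complex-valued.

### D.1 Functions that vanish on the sample

The first lemma is the classical reduction to a Gaussian average case.

**Lemma D.1 (Gaussian prior).** *Let $T$ be a linear map from a separable Hilbert space into $H^s(\Omega)$. Assume that its Hilbert–Schmidt norm is at most $1$ into $L^2$ and at most $S$ into $H^s$, and that the Hilbert–Schmidt norm of $\mathscr DT$ into $L^2$ is at most $\delta S$. Let*

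$$\mathscr Z=\{v:(Tv)(X_i)=0\text{ for all }i\}.$$

*If $\mathbb E\|T|_{\mathscr Z}\|^2_{\mathrm{HS}(L^2)}\ge\gamma>0$, then $\mathscr R_n(\delta)\ge c(\gamma)S^{-2}$.*

**Proof.** Set $A^2=36/\gamma$ and $\epsilon=1/(A^2S)$. Let $f=\epsilon\sum_kg_kTe_k$, with $(e_k)$ an orthonormal basis and $g_k$ independent standard complex Gaussians. Given the design, the component of $f$ coming from $\mathscr Z$ is independent of the other component, which determines the data. Every estimator therefore has Bayes risk at least $\gamma\epsilon^2$.

Take a real estimator with worst-case risk $\rho$ on $\mathscr F_\delta$. Apply it to the real and imaginary parts of the data, and project the result on the $L^2$ ball of radius $A\epsilon$. Since $\mathbb E\|f\|^4\le3\epsilon^4$, the event

$$\{\|f\|\le A\epsilon,\ \|f\|_{H^s}\le1,\ \|\mathscr Df\|\le\delta\}$$

fails with probability at most $5A^{-4}$. This event contributes at most $2\rho$ to the Bayes risk. By the Cauchy–Schwarz inequality, its complement contributes at most $(10+2\sqrt{15})\epsilon^2/A^2\le\gamma\epsilon^2/2$. Hence $\rho\ge\gamma\epsilon^2/4$. ∎

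Our priors combine two ingredients.

- A *hidden space* with parameters $(M,S,U,\eta)$, where $S\ge1$ and $U\subset\Omega$, is an $M$-dimensional space $H$ of solutions such that $\|h\|_{H^s}\le S\|h\|$ and $\sup_{\Omega\setminus U}|h|\le\eta\|h\|$ for all $h\in H$.
- A *mask* with parameters $(N,\ell,Z)$, where $N\ge2$ and $Z\ge1$, is a family of vectors $\zeta_k=w_k+\tau_ke$, $1\le k\le N$, with $|\operatorname{Im}\tau_k|\le\ell$ and $|\zeta_k|\le Z$. Here $e$ is a real unit vector, and the $w_k$ are distinct points of a translate of $(\pi/L)\mathbb Z^{d-1}$ in $e^\perp$. The mask is *exact* if $P(\zeta_k)=0$ for all $k$.

**Lemma D.2 (Masking).** *There are $C_0,c>0$ with the following property. Consider a hidden space and a mask. Put $\vartheta=1$ if the mask is exact, and $\vartheta=\delta>0$ otherwise. If*

$$M\ge C_0\Big(n|U|+\frac{n^2}N\Big)\qquad\text{and}\qquad\eta\le\frac{\vartheta\,e^{-2L\ell}}{C_0\,nNZ^s},\tag{5}$$

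*then $\mathscr R_n(\delta)\ge cS^{-2}$.*

**Proof.** For $v\in\mathbb C^N$, write $F_v(x)=\sum_kv_ke^{i\zeta_k\cdot x}$. Call the index $i$ *masked* if some $v^{(i)}$ with $|v^{(i)}|\le e^{L\ell}$ satisfies $F_{v^{(i)}}(X_j)=\mathbf 1_{i=j}$ for all $j$.

**Step 1: Most indices are masked.** Condition on $(X_j)_{j\ne i}$. The space $V$ of vectors $v$ such that $F_v$ vanishes at these points has codimension at most $n$. Write $x=x'+ue$ with $x'\perp e$, and set

$$V_u=\{(v_ke^{i\tau_ku})_k:v\in V\},\qquad\psi(x')=(e^{-iw_k\cdot x'})_k .$$

Then $|\psi|^2=N$. By orthogonality, the mean of $|\Pi_{V_u^\perp}\psi(x')|^2$ over $[-L,L]^{d-1}$ equals $\dim V_u^\perp\le n$. So, for each $u$, we have $|\Pi_{V_u}\psi(x')|^2\ge N/2\ge1$ outside a fraction $2n/N$ of the points $x'$.

At any such $x\in\Omega$, some $v\in V$ has $F_v(x)=1$ and $|v|\le e^{L\ell}$. Thus $i$ is unmasked with probability at most $Cn/N$.

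**Step 2: The prior.** Let $I$ be the set of indices that are unmasked or have $X_i\in U$. By (5) and Markov's inequality, $|I|\le M/2$ with probability at least $1/2$. On $H\oplus\mathbb C^N$, where $H$ carries the $L^2$ norm, define

$$T(h,v)=M^{-1/2}h+aF_v,\qquad a=\vartheta N^{-1/2}Z^{-s}e^{-L\ell}.$$

The map $v\mapsto aF_v$ has Hilbert–Schmidt norm at most $C\vartheta$ into $H^s$. Hence $T/C$ satisfies the three norm assumptions of Lemma D.1.

**Step 3: A large invisible subspace.** Suppose that $|I|\le M/2$. The functions $h\in H$ that vanish at $X_i$ for all $i\in I$ form a space of dimension at least $M/2$. For such $h$, put

$$v(h)=-a^{-1}M^{-1/2}\sum_{i\notin I}h(X_i)\,v^{(i)}.$$

Then $(h,v(h))\in\mathscr Z$, and (5) gives $|v(h)|\le C_0^{-1}M^{-1/2}\|h\|$. For $C_0$ large, it follows that

$$\|T(h,v(h))\|^2\ge\frac{\|h\|^2}{4M}\ge\frac{\|h\|^2+|v(h)|^2}{8M}.$$

Therefore $\|T|_{\mathscr Z}\|_{\mathrm{HS}}^2\ge1/16$ with probability at least $1/2$, and Lemma D.1 applies. ∎

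### D.2 Construction of masks

**Lemma D.3 (Exact masks).**

*(i) If $\mathscr D$ is not hypoelliptic, there are exact masks with parameters $(N,C,CN)$ for all large $N$.*

*(ii) If $\mathscr D$ is not elliptic, there are exact masks with parameters $(\lceil c\ell^{d-1+1/m}\rceil,C\ell,C\ell^2)$ for all large $\ell$.*

**Proof.** Choose a finite set $\mathscr E$ of real unit vectors with $P_m(e)\ne0$, on which no nonzero homogeneous polynomial of degree at most $m$ vanishes identically. We claim that, for a large constant $C_1$, the condition $r(\xi)\le\ell$ implies $P(\xi+\tau e)=0$ for some $e\in\mathscr E$ and $|\tau|\le C_1\ell$.

Suppose not, and expand $P(\xi+w)/P(\xi)=1+\sum_{j\ge1}q_j(w)$ into homogeneous parts. Factoring along each $e$ gives $|q_j(e)|\le\binom mj(C_1\ell)^{-j}$. By equivalence of norms, $\sum_j|q_j(w)|<1$ for complex $|w|\le\ell$. This contradicts $r(\xi)\le\ell$.

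Let $\Sigma=\{|\xi|\le Z:r(\xi)\le\ell\}$. Some single $e\in\mathscr E$ works on a subset of $\Sigma$ of measure at least $c|\Sigma|$. This subset meets each line parallel to $e$ in length at most $2mC_1\ell$. Its projection on $e^\perp$ therefore has measure at least $c|\Sigma|/\ell$. By averaging, the projection contains at least $c|\Sigma|/\ell$ points of some translate of the lattice. Above each of them lies a zero $\zeta$ of $P$ of the required form, with $|\operatorname{Im}\zeta|\le C_1\ell$ and $|\zeta|\le Z+C_1\ell$.

In case (i), some set $\{r\le\ell_0\}$ is unbounded. Being semialgebraic, it meets every large sphere centered at $0$. Since $r$ is $1$-Lipschitz, $|\Sigma|\ge cZ$ for $\ell=\ell_0+1$ and large $Z$.

In case (ii), let $P_m(\nu)=0$ with $|\nu|=1$. Then $|P(u\nu)|\le C(1+u)^{m-1}$ for $u\ge0$. Factoring along any $e\in\mathscr E$ gives $r(u\nu)\le C(1+u)^{1-1/m}$. With $Z=\ell^{1+1/m}$ and $\ell$ large, $\Sigma$ contains the $\ell/2$-neighborhood of the segment $[0,Z/2]\nu$. Hence $|\Sigma|\ge cZ\ell^{d-1}$. ∎

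### D.3 Construction of hidden spaces

**Lemma D.4 (Solutions in a boundary layer).** *If $(\mathscr D,\Omega)$ has a boundary layer, then for all large $R$ there is a space of solutions of dimension at least $cR^{d-1}$ on which*

$$\|h\|_{H^s}\le CR^s\|h\|,\qquad|h(x)|\le CR^{d/2}e^{-cR\varrho(x)}\|h\|.$$

**Proof.** Since $i^{-m}P_m$ is real, the root in Definition 3.2 can be taken in the upper half-plane. Surround it by a circle $\mathscr C$ in that half-plane which passes through no root.

The polynomials $Q_R=R^{-m}P(R\,\cdot)$ converge to $P_m$. Hence, for $y\in\Gamma$ near $y_0$, $w$ near $w_0$ and $R$ large, $Q_R(w+\tau\nu(y))$ is bounded away from zero on $\mathscr C$, and it has a fixed number $k\ge1$ of roots inside $\mathscr C$.

Take a smooth function $a$ of integral $1$ supported near $w_0$. Writing $\nu=\nu(y)$, define

$$\phi_y(z)=\frac1{2\pi ik}\int_{\mathbb R^d}a(w)\oint_{\mathscr C}e^{i(w+\tau\nu)\cdot z}\,\frac{\partial_\tau Q_R(w+\tau\nu)}{Q_R(w+\tau\nu)}\,d\tau\,dw .$$

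By the residue theorem, $Q_R(-i\partial)\phi_y=0$ and $\phi_y(0)=1$. Integration by parts in $w$ gives

$$|\partial^\alpha\phi_y(z)|\le C(1+|z|)^{-2d}e^{-c\,\nu\cdot z}\qquad(\nu\cdot z\ge0,\ |\alpha|\le s).$$

The functions $h_y(x)=R^{d/2}\phi_y(R(x-y))$ solve $\mathscr Dh=0$. They satisfy $\|h_y\|\ge c$, because $|\phi_y|\ge1/2$ near $0$ in the half-space. Moreover,

$$|\langle\partial^\alpha h_y,\partial^\alpha h_{y'}\rangle|\le CR^{2|\alpha|}(1+R|y-y'|)^{-2d}.$$

Choose at least $cR^{d-1}$ points $y$ that are $A/R$-separated, with $A$ a large constant. The Gram matrix is then diagonally dominant, so $\|\sum v_yh_y\|\asymp|v|$ and $\|\sum v_yh_y\|_{H^s}\le CR^s|v|$. Finally, condition 1 gives $(x-y)\cdot\nu(y)\ge\varrho(x)$, and the pointwise bound follows. ∎

When there is no boundary layer, we use solutions concentrated in a thin tube that barely enters the ball.

**Lemma D.5 (Solutions in a short tube).** *Let $\Omega$ be the unit ball, assume that $P_m$ has a real linear factor, and let $b=1/(5md)$. For large $R$ and $t=R^{-b}$, there is a hidden space with*

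$$M\ge c(Rt)^{d-1},\qquad S=CR^s,\qquad|U|\le Ct^{d-1/2},\qquad\eta=e^{-R^{1-3b}}.$$

**Proof.** Rotate so that $\xi_1$ divides $P_m$. Write $x=(x_1,x')$ and $D'=-i\partial_{x'}$.

**Step 1: A small root.** Some irreducible factor $P^0$ of $P$ has principal part $\xi_1^kq(\xi)$, with $k\ge1$ and $q(0,\cdot)\not\equiv0$. The resultant of $P^0$ and $\partial_1P^0$ in $\xi_1$ is a nonzero polynomial in $\xi'$. Choose a real $w_0$ at which neither its top homogeneous part nor $q(0,\cdot)$ vanishes.

For $w$ in a small complex polydisc of radius $r_0$ about $w_0$, and for $R$ large, the roots of $P^0(\cdot,Rw)$ are simple. By Rouché's theorem, exactly $k$ of them lie in $|\tau|<CR^{1-1/k}$, and none lies on the bounding circle. Hence there is a holomorphic function $\tau_R$ on the polydisc with

$$P(\tau_R(w),Rw)=0,\qquad|\tau_R|\le\Lambda:=CR^{1-1/m}.$$

**Step 2: Weighted estimates.** Let $\beta=1-b$, take $\varphi$ on $\mathbb R^{d-1}$ as in (A5), and let $r_1$ be a small constant. Call a positive weight $\omega$ *admissible* if $\omega(x')\le\omega(y')\exp((r_1R|x'-y'|)^\beta)$ for all $x',y'$.

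Let $g\in L^2$ have spectrum in $B(Rw_0,r_1R)$. Then $(D_j'/R-w_{0,j})g$ is the convolution of $g$ with a modulated and rescaled copy of $r_1\partial_j\varphi$. For admissible $\omega$ and $p\in\{2,\infty\}$, Young's inequality gives

$$\|\omega\,(D'_j/R-w_{0,j})g\|_{L^p}\le C_\varphi r_1\|\omega g\|_{L^p}.$$

Fix $r_1$ so that $\max(1,C_\varphi)r_1\le r_0/2$. Expanding a bounded holomorphic function $F$ on the polydisc in its Taylor series, we get

$$\|\omega\,F(D'/R)g\|_{L^p}\le2^{d-1}\sup|F|\ \|\omega g\|_{L^p}.\tag{6}$$

**Step 3: Solutions concentrated in a tube.** Let $y_0=(1-5t)e_2$, viewed as a point of $\mathbb R^{d-1}$. Let $g$ range over the span of the functions

$$e^{iRw_0\cdot x'}\varphi\big(r_1R(x'-y)/2\big),\qquad y\in(A/R)\mathbb Z^{d-1}\cap B(y_0,t).$$

For a large constant $A$, their Gram matrix is diagonally dominant. The solutions $f=e^{ix_1\tau_R(D'/R)}g$ thus form a space $W$ of dimension $M_0\asymp(Rt)^{d-1}$.

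We work in the slab $|x_1|\le1$. There, Plancherel's theorem gives

$$e^{-\Lambda}\|g\|_{L^2}\le\|f(x_1,\cdot)\|_{L^2}\le e^\Lambda\|g\|_{L^2}.$$

The weight $\omega=\exp((r_1R\operatorname{dist}(x',B(y_0,t)))^\beta)$ is admissible, and $\|\omega g\|_\infty\le R^C\|g\|_{L^2}$. By (6), $|f|\le R^Ce^\Lambda\omega^{-1}\|g\|_{L^2}$. Let $\mathscr T=\{|x_1|\le1,\ |x'-y_0|<2t\}$. On the rest of the slab,

$$\|f\|_{L^\infty}+\|f\|_{L^2}\le e^{-cR^{1-2b}}\|g\|_{L^2}.\tag{7}$$

**Step 4: Choosing the position of the ball.** Elements of $W$ may grow rapidly along the tube, so their derivatives are not yet controlled by their norm on the ball. We gain this control by a small translation.

For $u\in[0,t]$, let $B_u=B(ue_2,1)$. Then

$$\mathscr T\cap\{|x_1|\le t\}\subset B_u,\qquad\mathscr T\cap B_u\subset\{|x_1|\le4\sqrt t\}.$$

Put $\Theta=(r_1R)^\beta$ and $\omega_u=\exp(-\Theta\min\{1,\operatorname{dist}(x,B_u)\})$. Let $\|f\|_u$ be the $L^2$ norm of $\omega_uf$ on the slab. For each $x_1$, the weight $\omega_u$ is admissible, so (6) gives

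$$\|f\|_{H^s(B_u)}\le CR^s\|f\|_u.\tag{8}$$

Step 3 gives

$$\sqrt t\,e^{-\Lambda}\|g\|_{L^2}\le\|f\|_u\le2e^\Lambda\|g\|_{L^2}.\tag{9}$$

Let $G(u)$ be the Gram matrix of a fixed basis of $W$ for $\|\cdot\|_u$. By (9),

$$\log\det G(t)-\log\det G(0)\le CM_0(\Lambda+\log R).$$

On the other hand, if $(f_j)$ is a basis of $W$ orthonormal for $\|\cdot\|_u$, then

$$\frac d{du}\log\det G(u)=2\sum_j\int(\partial_u\log\omega_u)\,\omega_u^2|f_j|^2 .$$

The factor $\partial_u\log\omega_u$ vanishes in $B_u$. On $\mathscr T\setminus B_u$ it equals $\Theta(x_2-u)/|x-ue_2|\ge\Theta/2$. Outside $\mathscr T$ it is bounded in absolute value by $\Theta$, and each $f_j$ has mass $o(1)$ there, by (7) and (9).

Since $t\Theta\asymp R^{1-2b}\gg\Lambda+\log R$, averaging over $[0,t]$ yields a value of $u$ for which

$$\sum_j\big(\|f_j\|_u^2-\|f_j\|_{L^2(B_u)}^2\big)=o(M_0).$$

This sum is the trace of a nonnegative form. Hence $\|f\|_u\le2\|f\|_{L^2(B_u)}$ on a subspace of dimension at least $M_0/2$. Translate this subspace and the set $\mathscr T\cap B_u$ by $-ue_2$. Estimates (7)–(9) give the stated parameters. ∎

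### D.4 Proof of the lower bounds in Theorems 4.1 and 4.3

Consider the space of Lemma D.4. For Theorem 4.1, first take $R=Cn^{1/(d-1)}$, so that its dimension $M$ is at least $2n$. Lemma D.1, with $T=M^{-1/2}\mathrm{Id}$ on this space, gives $\mathscr R_n(\delta)\ge cn^{-2s/(d-1)}$.

It remains to treat the second term, which only matters when $\log(1/\delta)\le n^{1/(d-1)}$. Put $\mathscr L=\log(1/\delta)\ge\log n$. Use the mask formed by $N=n^2$ consecutive lattice points on a line, with $\tau_k=0$ and $Z=Cn^2$.

For Theorem 4.3, put $\mathscr L=\log n$ and use the exact mask of Lemma D.3(i) with $N=n^2$.

In both cases, take

$$R=C_2(n\mathscr L)^{1/d},\qquad U=\{\varrho\le C_1\mathscr L/R\}.$$

Then $R\le n^2$ for large $n$, and $\eta\le Cn^de^{-cC_1\mathscr L}$. The second condition of (5) therefore holds for $C_1$ large. Next, $n|U|\le CC_1C_2^{-d}R^{d-1}$ and $n^2/N=1$, so the first holds for $C_2$ large. Lemma D.2 gives the lower bound $c(n\mathscr L)^{-2s/d}$. ∎

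### D.5 Proof of Theorem 4.4

Let $b=1/(5md)$, and define $R$ by $n=R^{d-1+b/4}$.

If there is a boundary layer, use Lemma D.4 with $U=\{\varrho\le CR^{-3b}\}$. Otherwise $\Omega$ is a ball, which we may take to be the unit ball. By Proposition 3.3, $P_m$ then has a real linear factor, and we use Lemma D.5. Either way, we obtain a hidden space with

$$S=CR^s,\qquad M\ge cR^{(1-b)(d-1)},\qquad\frac{n|U|}M\le CR^{-b/4},\qquad\eta=e^{-R^{1-3b}}.$$

Apply Lemma D.3(ii) with $\ell=R^{1-4b}$. Then $N\ge cR^{d-1+1/m-4bd}$, and

$$\frac{n^2}{NM}\le CR^{5bd-1/m-b/2}=CR^{-b/2}.$$

The quantities $n,N,Z$ are polynomial in $R$, and $\ell=o(R^{1-3b})$. Both conditions of (5) thus hold for large $n$, and $\mathscr R_n(0)\ge cR^{-2s}$. The last assertion follows from Theorem 4.1. ∎

### D.6 Proof of the lower bound in Theorem 5.1

Identify $\mathbb R^2$ with $\mathbb C$. Place a corner at $0$, so that $\Omega\subset\{|\arg z|<\pi/4\}$. Let $R=C_1(n\log^3n)^{1/2}$.

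**Step 1: The prior.** Equip the harmonic functions in $H^{s+2}(\Omega)$ with the norm

$$\|g\|_*^2=\sum_{|\alpha|\le s+2}R^{-2|\alpha|}\big\|(1+R|z|)^2\partial^\alpha g\big\|^2 .$$

Sobolev's inequality on squares of side $1/R$ gives

$$|\partial^\alpha g(z)|\le CR^{|\alpha|+1}(1+R|z|)^{-2}\|g\|_*\qquad(|\alpha|\le s).$$

Squaring and integrating shows that the inclusion has Hilbert–Schmidt norm at most $C$ into $L^2$ and at most $CR^s$ into $H^s$. By Lemma D.1, it suffices to find, with probability at least $1/2$, a harmonic $g$ that vanishes on the sample and has $\|g\|_*\le C$ and $\|g\|\ge c$.

**Step 2: A Blaschke product.** Put $w_i=X_i^2$. With probability at least $1/2$,

$$\sum_i|w_i|^{-1}\le Cn\log n\qquad\text{and}\qquad\min_i\operatorname{Re}w_i\ge n^{-3}.$$

For the first bound, discard the event that a point lies within $cn^{-1/2}$ of $0$, and apply Markov's inequality to the truncated sum. For the second, note that $\operatorname{Re}z^2$ is twice the product of the distances from $z$ to the two sides through $0$.

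Define

$$B(z)=\prod_{i=1}^n\frac{1-z^2/w_i}{1+z^2/\bar w_i},\qquad g(z)=R\,e^{-Rz}B(z).$$

The function $g$ is holomorphic and vanishes on the sample. Each factor of $B$ has modulus at most $1$ on $\Omega$, and its derivatives of order at most $s+2$ are bounded by $n^C$. The same therefore holds for $B$.

With $r_0=c(n\log n)^{-1/2}$, we also have $|B-1|\le1/2$ on the disc $|z|\le2r_0$. Cauchy's estimate gives $|B^{(k)}|\le CR^k$ for $|z|\le r_0$ and $k\le s+2$.

Finally, $|e^{-Rz}|\le e^{-R|z|/\sqrt2}$ on $\Omega$, and $Rr_0=cC_1\log n$. For $C_1$ large, the region $|z|>r_0$ thus contributes $o(1)$ to $\|g\|_*$. Hence $\|g\|_*\le C$ and $\|g\|\ge c$. ∎
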